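\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem,tcolorbox}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sf}{S_{\mathrm{final}}}

\title{A Short Consistency Proof for Neural Effect Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Effect Search, introduced by Mencattini, Cadei and Locatello, looks for the unknown effects of a randomized treatment among the codes of a sparse autoencoder. Its main guarantee is that it returns exactly one principal neuron per effect, with probability tending to one. However, this guarantee is false as printed, for three separate reasons, and we give a counterexample for each. We repair the statement by letting the significance level vanish and by assuming two properties that the original proof uses but its hypotheses do not imply. We then derive the full conclusion from Chebyshev's inequality and the law of large numbers. The proof needs no central limit theorem, no rank condition and no probabilistic induction over rounds. It also gives a condition for consistency that, apart from ties, is necessary and sufficient.
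\end{abstract}

\section{Introduction}

A randomized trial may record images or videos long before anyone knows which outcome to measure in them. \citet{mencattini2025} propose to encode the recordings with a sparse autoencoder (SAE) and to ask which of its neurons respond to the treatment. Since one effect can leak into many neurons, separate tests report it many times over. Their Neural Effect Search (NES) therefore selects the strongest significant neuron, stratifies on it, and repeats. Their Theorem~4.1 asserts that the output converges to the set of \emph{principal} neurons, one for each effect.

\begin{tcolorbox}[title=\textbf{Motivating Example:} \textit{one effect and one idle neuron}]
Let one neuron record the affected outcome exactly, and let a second be pure noise. In a large trial NES selects the first and then tests the second at level $\alpha$. That test errs with probability close to $\alpha$, however large the trial. To stop at the right time, the search needs a threshold that dominates the sampling noise.
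\end{tcolorbox}

In this paper, we turn this observation into a proof. Each test in NES compares an estimated contrast with a threshold. The estimation error has order $n^{-1/2}$, while the gaps between population contrasts are constant. A slowly vanishing level places the threshold between the two scales. NES then makes the decisions it would make with infinite data, and these can be read off from one inequality. Our contributions are:

\begin{itemize}[leftmargin=*]
\item We show that \textbf{the printed theorem is false} (Theorem~\ref{thm:false}). It needs a vanishing level, a margin at every round, and balance of the discovered effects between arms. None of the three can be omitted, even if the other two are granted.
\item We give a \textbf{short, elementary proof} of the repaired theorem (Theorem~\ref{thm:main}), with the same search, the same test statistic and the same conclusion. The complete proof is Appendix~\ref{app:main}, and it uses no result of the original paper.
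\item We determine \textbf{how far the statement can be strengthened}. Proposition~\ref{prop:exact} characterizes consistency up to ties, and Proposition~\ref{prop:fixed} gives the guarantee that survives at a fixed level.
\end{itemize}

\section{Neural Effect Estimation in Randomized Controlled Trials}
\label{sec:setup}

\textbf{Notation.} \textit{Limits are taken as $n\to\infty$ with the population fixed, and ``w.h.p.'' means with probability tending to one. A maximum over the empty set is $0$. Numbered results of \citet{mencattini2025} refer to their arXiv version.}

\medskip\noindent
\textbf{Trial and codes.}
We observe $n$ independent copies of $(T,Z)$. The treatment $T\in\{0,1\}$ is randomized, and the codes $Z\in\mathbb R^m$ have finite second moments. We assume SUTVA, so the law of $Z$ under $do(T{=}t)$ is its law given $T=t$. There are $r\ge0$ latent outcomes $Y_k$, with average treatment effects $\tau_k\ne0$ and neural representations
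\[
v_k=\E[Z\mid do(Y_k{=}1)]-\E[Z\mid do(Y_k{=}0)].
\]
The target is a set $J=\{j_1,\dots,j_r\}$ of distinct principal neurons. Once a set $S$ has been selected, the undiscovered effects contribute
\[
a_j(S):=\sum_{k:\,j_k\notin S}\tau_k\,v_{k,j}
\]
to neuron $j$. In particular, $a_j(J)=0$.

\medskip\noindent
\textbf{The stratified test.}
For each $S$, the stratum $G$ is a fixed function of $Z_S$ with finitely many values, as in the original analysis. (Appendix~\ref{app:main} also discusses estimated cutpoints.) Fix $j\notin S$. Let $\pi_{tg}$ be the probability of the \emph{cell} $\{T=t,\,G=g\}$, let $\mu_{tg}$ and $\sigma_{tg}^2$ be the mean and variance of $Z_j$ in it, and put $w_g=\pi_{0g}+\pi_{1g}$. Hats denote sample versions, and $n_{tg}$ is the cell count. The population contrast and its estimate are
\[
\theta_j(S)=\sum_g w_g(\mu_{1g}-\mu_{0g}),
\qquad
\hat\tau_j(S)=\sum_g\hat w_g(\hat\mu_{1g}-\hat\mu_{0g}).
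\]
With $u_{tg}=\hat w_g^2\hat\sigma_{tg}^2/n_{tg}$, the variance estimate and the Satterthwaite degrees of freedom are
\[
\hat V=\sum_{t,g}u_{tg},
\qquad
\nu=\hat V^2\Big/\sum_{t,g}\frac{u_{tg}^2}{n_{tg}-1}.
\]
Let $q$ be the two-sided critical value of Student's $t_\nu$ at the Bonferroni level $\alpha/(m-|S|)$, where $\alpha\in(0,1)$.\footnote{This follows the Python listing of \citet{mencattini2025} for the $p$-value. Their pseudocode carries an extra factor $2$, which amounts to halving $\alpha$.} Neuron $j$ is \emph{significant at $S$} when
\[
|\hat\tau_j(S)|>\lambda_j(S):=q\sqrt{\hat V}.
\]
Throughout, we assume the regularity that makes this $t$-test meaningful: for $S\subseteq J$ and $j\notin S$, every $\pi_{tg}$ is positive and some $\sigma_{tg}^2$ is positive. These statistics are then well defined w.h.p., so conventions for empty cells do not matter.

\begin{algorithm}[H]
\caption{Neural Effect Search \citep{mencattini2025}, written as a loop}
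\begin{algorithmic}[1]
\State $S\gets\varnothing$
\While{some $j\notin S$ is significant at $S$}
\State add to $S$ a significant neuron with the largest $|\hat\tau_j(S)|$
\EndWhile
\State \Return $\Sf:=S$
\end{algorithmic}
\end{algorithm}

\noindent
\textbf{The original statement.}
We regroup Assumptions A.1--A.3 of \citet{mencattini2025} into two.

\begin{assumption}[Decomposition with $\varepsilon$-leakage]
\label{ass:dec}
For $S\subseteq J$ and $j\notin S$, there are functions $h_{j,t}$ and constants $\rho_{j,t}$ such that
\begin{equation}
\label{eq:dec}
\E[Z_j\mid Z_S,do(T{=}t)]=h_{j,t}(Z_S)+\rho_{j,t},
\qquad
\rho_{j,1}-\rho_{j,0}=a_j(S).
\end{equation}
The discrepancies $\Delta_{j,t}(g):=\mu_{tg}-\E[Z_j\mid G{=}g,do(T{=}t)]$ vanish when $S=J$, and always satisfy $\big|\sum_g w_g(\Delta_{j,1}(g)-\Delta_{j,0}(g))\big|\le\varepsilon$.
\end{assumption}

\begin{assumption}[Rank, alignment and first-round margin]
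\label{ass:old}
The vectors $v_k$ are linearly independent, $|v_{k,j_k}|>\max_{\ell\ne k}|v_{\ell,j_k}|$ for each $k$, the maximum of $|a_j(\varnothing)|$ is attained in $J$, and
\[
\Gamma:=\max_k|\tau_kv_{k,j_k}|-\max_{j\notin J}|a_j(\varnothing)|>2\varepsilon .
\]
\end{assumption}

\noindent
Their theorem claims that these assumptions give $\Pr(\Sf=J)\to1$ and $\E|\Sf|\to r$ at a fixed level $\alpha$.

\section{Obstacles to Consistency}
\label{sec:obstacles}

\textbf{Challenge: three gaps in the original argument.}
First, the termination step passes from $t$-statistics that are $O_p(1)$ to the absence of rejections, which requires a diverging critical value. Second, the induction applies the margin $\Gamma$ in later rounds, although $\Gamma$ may come entirely from an effect already removed. Third, the proof of Lemma~A.1 cancels the $h$ terms between arms, although Equation~\ref{eq:dec} places no restriction on them. Each gap leads to a counterexample.

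\begin{theorem}[Failure of the printed statement]
\label{thm:false}
Each of the following occurs in a trial with $m\le3$ and median-split strata that satisfies Assumptions~\ref{ass:dec} and~\ref{ass:old} with $\varepsilon=0$.
\begin{enumerate}[label=(\roman*)]
\item For every fixed level $\alpha$, $\Pr(\Sf=J)\to1-\alpha$.
\item For all levels $\alpha_n$ with $n\alpha_n\to\infty$, fixed levels included, $\Pr(\Sf=J)\to0$.
\item Another such trial has the same law of $(T,Z)$ and a different number of effects. Hence no procedure based on $(T,Z)$ is consistent for both.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (i) is the motivating example. In (ii), the codes are $6Y_1$, $Y_2$ and a noisy $3Y_1+2Y_2$. The first wins round one, and the third then beats the second. In (iii), two noisy readings of one effect have the same law as exact readings of two dependent effects. Appendix~\ref{app:false} gives the verification.
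\end{proof}

\section{Consistency of Neural Effect Search}
\label{sec:main}

To close the last two gaps, we state as hypotheses the properties that the original proof uses at those points. They replace Assumption~\ref{ass:old}, which we no longer need.

\begin{assumption}[Margin at every round]
\label{ass:margin}
For every $S\subsetneq J$,
\[
\max_{j\in J\setminus S}|a_j(S)|-\max_{j\notin J}|a_j(S)|>2\varepsilon .
\]
\end{assumption}

\begin{assumption}[Balance]
\label{ass:bal}
For $S\subseteq J$ and $j\notin S$, the stratum means $\bar h_{j,t}(g):=\E[h_{j,t}(Z_S)\mid G{=}g,do(T{=}t)]$ satisfy $\sum_g w_g\big(\bar h_{j,1}(g)-\bar h_{j,0}(g)\big)=0$.
\end{assumption}

Unlike $\Gamma$, this margin uses the whole remaining contrast at a principal neuron, since that is what NES ranks. Balance holds whenever $h_{j,t}$ is the same in both arms and constant on strata.

Both assumptions allow leakage into every nonprincipal neuron. For example, consider the model
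\begin{equation}
\label{eq:linear}
Z=\sum_kv_kY_k+\text{noise},
\qquad
Z_{j_k}=v_{k,j_k}Y_k,\quad v_{k,j_k}>0,
\end{equation}
where the binary $Y_k$ are independent within each arm and the noise is independent of $(T,Y)$. Stratify by which selected neurons are nonzero. Then $h_{j,t}=\sum_{k:\,j_k\in S}v_{k,j}Y_k$ gives Assumptions~\ref{ass:dec} and~\ref{ass:bal} with $\varepsilon=0$. By the triangle inequality, Assumption~\ref{ass:margin} also holds if $\sum_k|v_{k,j}|/v_{k,j_k}<1$ for every $j\notin J$.

\begin{theorem}[Consistency of Neural Effect Search]
\label{thm:main}
Suppose Assumptions~\ref{ass:dec}, \ref{ass:margin} and~\ref{ass:bal} hold, and run NES at levels $\alpha_n$ with $n\alpha_n\to\infty$. Then w.h.p.\ its first $r$ rounds select $j_1,\dots,j_r$ in some order. If also $\alpha_n\to0$, however slowly, then
\[
\Pr(\Sf=J)\longrightarrow1,
\qquad
\E|\Sf|\longrightarrow r .
\]
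\end{theorem}

\begin{proof}[Proof sketch]
Only the finitely many tests with $S\subseteq J$ matter. For all of them at once, the estimation error is w.h.p.\ below the threshold, and the threshold tends to zero. So each round adds a maximizer of $|\theta_j(S)|$, or halts if these contrasts all vanish. The margin keeps the maximizers in $J$, and balance makes the contrasts vanish at $J$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The argument compares NES with the following \emph{population search}. Start from $\varnothing$. At $S\subseteq J$, halt if all $\theta_j(S)$ vanish, and otherwise add any maximizer of $|\theta_j(S)|$. A run \emph{succeeds} if it halts at $J$, and \emph{fails} if it halts earlier or leaves $J$. In the absence of ties there is only one run.

\begin{proposition}[Exact condition]
\label{prop:exact}
Let $\alpha_n\to0$ and $n\alpha_n\to\infty$, and impose none of the numbered assumptions. Then $\Pr(\Sf=J)$ tends to $1$ if every run of the population search succeeds, and to $0$ if every run fails.
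\end{proposition}

\begin{proposition}[Fixed level]
\label{prop:fixed}
Suppose Assumptions~\ref{ass:dec}, \ref{ass:margin} and~\ref{ass:bal} hold, $\alpha$ is fixed, and $m>r$. Suppose also that, at $S=J$, we have $\mu_{1g}=\mu_{0g}$ for every stratum $g$ and every $j\notin J$, as in model~\eqref{eq:linear}. Then
\[
1-\alpha\;\le\;\liminf_n\Pr(\Sf=J)\;\le\;\limsup_n\Pr(\Sf=J)\;\le\;1-\frac{\alpha}{m-r}.
\]
\end{proposition}

\noindent
\textbf{Discussion.}
The original proof has four stages: an identification result, a bias lemma with a central limit theorem for the stratified statistic, a one-step result, and an induction that ends with a rank argument. Our proof of Theorem~\ref{thm:main} never needs the distribution of a test statistic, only its order of magnitude. Probability enters once, before the search starts, and the rest is deterministic. For the same reason, it is harmless that the selected set depends on the data used to test it, a point the original induction does not address.

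\section{Related Works}

\textbf{Searches over neural representations.}
The problem, the algorithm and the decomposition in Assumption~\ref{ass:dec} are due to \citet{mencattini2025}, as is the idea that a margin of $2\varepsilon$ survives a perturbation of size $\varepsilon$. Theirs is the only earlier argument for NES that we know. The closest later work is \citet{cadei2026}, who search for effect modifiers with a different, forward--backward algorithm. Under conditional independence and faithfulness assumptions, and with valid and consistent tests as a hypothesis, they obtain a limiting recovery probability of at least $1-\alpha$. They also avoid post-selection issues by testing at the fixed target set. The lower bound in Proposition~\ref{prop:fixed} is the analogue for NES. \citet{carlson2025} studies simultaneous tests on SAE features in growing dimension, with error control as the goal.

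\medskip\noindent
\textbf{Consistent selection by testing.}
The tools of our proof are classical. Consistent selection through slowly diverging critical values appears in \citet{bauer1988}. \citet{kalisch2007} prove consistency of the PC algorithm by making all relevant tests correct at once, so that the sample algorithm agrees with its population version. We apply that scheme to NES.

\medskip\noindent
\textbf{Greedy recovery and noisy mediators.}
The requirement that a correct candidate win every round underlies the analysis of orthogonal matching pursuit by \citet{tropp2004}. The sufficient condition after Equation~\ref{eq:linear} is modeled on his exact recovery condition. The mechanism behind Theorem~\ref{thm:false}(iii) is known in mediation analysis, where adjusting for a misclassified mediator leaves a spurious direct effect \citep{blakely2013}.

\section{Conclusion}

At a slowly vanishing level, NES reproduces a greedy search on population contrasts. This one fact proves the repaired consistency theorem and, up to ties, identifies the trials in which consistency holds.

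\medskip\noindent
\textbf{Limitations.}
We do not prove the theorem under its printed hypotheses, which Theorem~\ref{thm:false} shows to be impossible. Balance is a substantive assumption, and it can fail when a principal neuron measures its outcome with noise. As in the original theorem, the dictionary and its size are fixed. We do not analyze the optional residualization step, which the original paper treats outside its theorem. Our counterexamples concern the asymptotic guarantee and do not dispute the experiments reported there.

\appendix
\part*{Appendix}

\section{Proofs}

\subsection{Consistency of Neural Effect Search (Theorem~\ref{thm:main})}
\label{app:main}

There are finitely many pairs $(S,j)$ with $S\subseteq J$ and $j\notin S$. Choose $\delta>0$ so that any two distinct numbers among $0$ and the $|\theta_j(S)|$ differ by more than $2\delta$.

\medskip\noindent
\textbf{Step 1:} The threshold lies between noise and signal.

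Fix a pair and drop it from the notation. The estimate $\hat\tau$ is a rational function of the averages $n_{tg}/n$ and $n^{-1}\sum_i\mathbf 1\{T_i{=}t,G_i{=}g\}Z_{ij}$. At their means this function equals $\theta$, and its denominators are $\pi_{tg}>0$. By Chebyshev's inequality, each average is within $O_p(n^{-1/2})$ of its mean. Together with the law of large numbers for $\hat\sigma^2_{tg}$, this gives
\begin{equation}
\label{eq:rates}
\hat\tau-\theta=O_p(n^{-1/2}),
\qquad
n\hat V\xrightarrow{\;p\;}s^2:=\sum_{t,g}\frac{w_g^2\sigma_{tg}^2}{\pi_{tg}}>0 .
\end{equation}
Since $\sum u_{tg}^2\le\hat V^2$, we have $\nu\ge\min_{t,g}n_{tg}-1\ge4$ w.h.p. Student's $t_\nu$ then has variance $\nu/(\nu-2)\le2$, and it always has heavier tails than a standard normal $N$. The definition of $q$ therefore gives
\[
\alpha_n/m\le2/q^2
\qquad\text{and}\qquad
\Pr(|N|>q)\le\alpha_n .
\]
As $n\alpha_n\to\infty$, the first bound gives $q=o_p(\sqrt n)$, so $\lambda=q\sqrt{\hat V}\to0$ in probability. If $\alpha_n\to0$, the second gives $q\to\infty$, so $\sqrt n\,\lambda\to\infty$ in probability. By Equation~\ref{eq:rates}, w.h.p.\ all pairs simultaneously satisfy
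\begin{align}
|\hat\tau_j(S)-\theta_j(S)|&\le\delta\quad\text{and}\quad\lambda_j(S)\le\delta, \label{eq:A}\\
|\hat\tau_j(S)-\theta_j(S)|&\le\lambda_j(S)\qquad(\text{provided }\alpha_n\to0). \label{eq:B}
\end{align}

\medskip\noindent
\textbf{Step 2:} NES follows the population search.

Fix a sample satisfying~\eqref{eq:A}. Consider a round that starts at $S\subseteq J$, and put $M=\max_{j\notin S}|\theta_j(S)|$.
\begin{itemize}[leftmargin=*]
\item If $M>0$, then $M>2\delta$. Every maximizer has $|\hat\tau_j|\ge M-\delta>\lambda_j$, so it is significant. Every other neuron has $|\hat\tau_j|\le|\theta_j|+\delta<M-\delta$. Hence NES adds a maximizer.
\item If $M=0$ and~\eqref{eq:B} holds, then $|\hat\tau_j|\le\lambda_j$ for all $j\notin S$. Hence NES halts.
\end{itemize}

\medskip\noindent
\textbf{Step 3:} The population search returns $J$.

Since $G$ is a function of $Z_S$, averaging Equation~\ref{eq:dec} over a stratum gives $\mu_{tg}=\bar h_{j,t}(g)+\rho_{j,t}+\Delta_{j,t}(g)$. Take the weighted difference between arms. Balance removes the $\bar h$ terms, and Assumption~\ref{ass:dec} leaves
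\[
|\theta_j(S)-a_j(S)|\le\varepsilon,
\qquad
\theta_j(J)=0 .
\]
For $S\subsetneq J$, the margin now gives
\[
\max_{j\in J\setminus S}|\theta_j(S)|
\;\ge\;\max_{j\in J\setminus S}|a_j(S)|-\varepsilon
\;>\;\max_{j\notin J}|a_j(S)|+\varepsilon
\;\ge\;\max_{j\notin J}|\theta_j(S)|\;\ge\;0 .
\]
So $M>0$ and every maximizer lies in $J$. By Step~2, NES adds one element of $J$ per round until $S=J$. There $M=0$, and under~\eqref{eq:B} it halts. Finally, $|\Sf|\le m$, so $\Pr(\Sf=J)\to1$ implies $\E|\Sf|\to r$. \qed

\paragraph{Estimated cutpoints (\textit{optional}).}
Suppose a nonnegative code $Z_s$ is split at its pooled sample $u$-quantile $\hat c$ in place of the population quantile $c$. If $\Pr(Z_s=0)>u$, as for a sparse code, then $\hat c=c=0$ w.h.p.\ and nothing changes. Suppose instead that $\Pr(Z_s=0)<u$ and that $Z_s$ has no other atom. The sets of units with $Z_s\le\hat c$ and with $Z_s\le c$ are nested, and both have size $nu+O_p(\sqrt n)$. So $O_p(\sqrt n)$ units change stratum. For bounded codes, each cell count, sum and sum of squares moves by $O_p(\sqrt n)$. Equation~\ref{eq:rates} then still holds, and so does the theorem.

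\subsection{Exact condition and fixed level (Propositions~\ref{prop:exact} and~\ref{prop:fixed})}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Steps~1 and~2 use none of the numbered assumptions. They show that w.h.p.\ NES traces a run of the population search until it halts or leaves $J$. Selected neurons are never removed, so NES returns $J$ exactly when that run succeeds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
By Theorem~\ref{thm:main}, NES reaches $J$ w.h.p. So, up to $o(1)$, $\Pr(\Sf\ne J)$ is the probability that at least one of the $m-r$ tests at the fixed set $J$ rejects. Since $\mu_{1g}=\mu_{0g}$,
\[
\sqrt n\,\hat\tau_j(J)=\sum_{t,g}\frac{(2t-1)\,\hat w_g}{n_{tg}/n}\cdot
\frac1{\sqrt n}\sum_i\mathbf 1\{T_i{=}t,G_i{=}g\}(Z_{ij}-\mu_{tg}).
\]
The normalized inner sums are centered and uncorrelated, with variances $\pi_{tg}\sigma_{tg}^2$. The multivariate central limit theorem, Slutsky's lemma and Equation~\ref{eq:rates} give $\hat\tau_j(J)/\sqrt{\hat V}\to\mathcal N(0,1)$ in distribution. As $\nu\to\infty$ in probability, each test rejects with limiting probability $\alpha/(m-r)$. A union bound gives the lower bound, and any single test gives the upper bound.
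\end{proof}

\subsection{Failure of the printed statement (Theorem~\ref{thm:false})}
\label{app:false}

Assumption~\ref{ass:dec} by itself holds in every randomized trial with $\varepsilon=0$, even for sets $S\not\subseteq J$. Indeed, randomization gives $\Delta_{j,t}\equiv0$. For Equation~\ref{eq:dec}, choose any constants $\rho_{j,t}$ with the prescribed difference and put $h_{j,t}=\E[Z_j\mid Z_S,T{=}t]-\rho_{j,t}$.

Let $T,U_1,U_2$ be fair $\{0,1\}$-valued coins and let $W_1,W_2,\xi$ be uniform on $[0,1]$, all independent. Put
\[
Y_k=\mathbf 1\{W_k\le(1+T)/4\},\qquad\text{so that }\tau_k=\tfrac14 .
\]
Every principal neuron below is zero with probability at least $5/8$. Its pooled median is therefore $0$, as is its sample median w.h.p., and the strata record which selected neurons are nonzero. In each example, for $S\subseteq J$, all cells have positive probability and every remaining neuron varies within some cell. Rank and alignment can be read from the displayed vectors.

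\medskip\noindent
\textbf{(i) Fixed level.}
Take $r=1$ and $Z=(Y_1,\xi)$. Then $v_1=(1,0)$, $J=\{1\}$ and $\Gamma=1/4$. This is an instance of model~\eqref{eq:linear}, and it satisfies both Assumptions~\ref{ass:margin} and~\ref{ass:bal}. Proposition~\ref{prop:fixed} with $m-r=1$ gives $\Pr(\Sf=J)\to1-\alpha$.

\medskip\noindent
\textbf{(ii) Margin in the first round only.}
Take $r=2$ and $Z=(6Y_1,\;Y_2,\;3Y_1+2Y_2+\xi)$. Then
\[
v_1=(6,0,3),\qquad v_2=(0,1,2),\qquad J=\{1,2\},\qquad a(\varnothing)=\tfrac14(6,1,5),\qquad\Gamma=\tfrac14 .
\]
This is again model~\eqref{eq:linear}, so balance holds and $\theta_j(S)=a_j(S)$ for $S\subseteq J$. In particular, $\theta_2(\{1\})=1/4$ and $\theta_3(\{1\})=1/2$. By Steps~1 and~2, NES w.h.p.\ selects neuron~$1$ and then neuron~$3$. Relabeling the principal neurons cannot help, because $Y_1$ dominates at both of these.

\medskip\noindent
\textbf{(iii) No balance.}
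Take $r=1$ and $Z=(2Y_1U_1,\;Y_1U_2,\;\xi)$. Then $v_1=(1,\tfrac12,0)$, $J=\{1\}$ and $\Gamma=1/8$. In the stratum $Z_1=0$, the treated and control means of $Z_2$ are $1/6$ and $1/14$. In the other stratum both are $1/2$. Hence $\theta_2(\{1\})>0$, and by Steps~1 and~2 NES w.h.p.\ selects neuron~$2$ after neuron~$1$ whenever $n\alpha_n\to\infty$.

For the second trial, take $r=2$ outcomes $Y_k'=U_k\mathbf 1\{W_1\le(1+T)/4\}$, each with effect $1/8$, and $Z=(2Y_1',\,Y_2',\,\xi)$. Then $v_1=(2,0,0)$, $v_2=(0,1,0)$, $J=\{1,2\}$ and $\Gamma=1/4$. Both trials satisfy Assumption~\ref{ass:old}, and also Assumption~\ref{ass:margin}. They have the same law of $(T,Z)$, so no procedure can return $\{1\}$ w.h.p.\ in the first and $\{1,2\}$ w.h.p.\ in the second. \qed

\end{document}
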